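\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{A Waterbed Law for Worst-Case Peaking\\ in Output Regulation of Stable Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much a regulator must peak in
order to cancel the signals of a worst-case exosystem of large order $N$ at a
rate $\lambda\le N^{-b}$, where $b>1$ is fixed. Peaking is measured by the
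peak-to-peak gain from the initial mismatch and bounded perturbations to the
error and the input deviation. The plant is any square, strictly proper,
exponentially stable linear time-invariant system, possibly
infinite-dimensional. The exosystem has at most $N_i$ undamped modes in the
$i$th of finitely many fixed frequency cells, on which the plant has no zeros.
We prove that the optimal gain over all causal regulators is the value of an
$H^\infty$ mixed-sensitivity problem with weight
$\sqrt{1+N_i/\log(1/\lambda)}$ on the $i$th cell. A plant copy and a rational
filter attain this value for every such exosystem, and for random frequencies
no nonlinear regulator does better. For rational plants with input delay the
value is explicit. At polynomial rates, a right half-plane zero forces error
peaks that grow as a power of $N$, with an exponent given by a Poisson
integral. For linear time-invariant regulators with a fixed, sufficiently
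small robustness margin, the optimal gain at these rates has exact order
$\sqrt N$.
\end{abstract}

\section{Introduction}

A regulator that robustly cancels every trajectory of an exosystem must
reproduce the modes of that exosystem. This is the internal model principle
\cite{FW,Dav}. It settles what happens at steady state, but it does not say
what the modes cost: how large the error and the input become during the
transient, or when the disturbance departs slightly from its model.

Cichella and Marconi \cite{CM} recently drew attention to this cost. They
point out that peaking worsens with the order of the exosystem, for multi-tone
as well as polynomial generators. For polynomial signals they reduce it with a
filter that a plant copy keeps out of the nominal loop, following
$\mathcal L_1$ adaptive control \cite{HC} and internal model control
\cite{MZ}, and they prove that stability and regulation are preserved. In their
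simulations the smoother input is paid for by slower convergence. They leave
transient bounds and optimal filter design open. Behind both problems lies one
question. Given the order $N$ of the exosystem and a convergence rate
$\lambda$, how small can peaking be made, by any filter or any other controller?

The classical theories of performance do not answer it. The peaking phenomenon
of \cite{SK} concerns a fixed order and increasingly fast poles. Peak-to-peak
optimal control \cite{DP} and optimal control under regulation constraints
\cite{SSS} treat one fixed problem at a time. The waterbed effect and the
Poisson integral constraints \cite{FZ,FL} show that attenuation over a band is
expensive when the plant has a right half-plane zero. An internal model,
however, asks only for $N$ notches of width about $\lambda$, and these are
nearly invisible to such integrals when $N\lambda$ is small.

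We show that in peak amplitude the notches are expensive nonetheless. Placing
$N$ generic notches in a band costs as much, up to logarithmic factors, as
attenuating the \emph{whole band} by the factor $\sqrt{1+N/\log(1/\lambda)}$,
and no set of $N$ notches costs more. Slowing the regulator down therefore
helps only through $\log(1/\lambda)$.

The ratio $N/\log(1/\lambda)$ comes from the theory of power sums. Our lower
bounds use the random construction of Erd\H os and R\'enyi \cite{ER} and an
explicit one of Andersson \cite{And}, together with the indistinguishability
argument of optimal recovery \cite{MR}. Random power sums were used to bound
$\ell_1$ norms of functions with prescribed zeros in \cite{GMP}. Our upper
bounds raise a signal to a high power and count dimensions, a device found in
\cite{Mon,Alon}. Related extrapolation inequalities for sums of exponentials
appear in \cite{CKPS,Zha}, and filters that reproduce such sums with small
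quadratic and Fourier-domain norms appear in \cite{Ost}. These works involve no
plant. To our knowledge, the link with the sensitivity integrals is new.

The main results are the following. They hold for square, strictly proper,
exponentially stable plants, undamped modes in a fixed band free of plant
zeros, large $N$, and $\lambda\le N^{-b}$ with $b>1$.
\begin{itemize}
\item The worst-case optimal peak gain over all causal regulators equals the
value of an $H^\infty$ problem, up to logarithmic factors
(Theorem~\ref{thm:main}). A linear filter attains it when the frequencies are
known, and a nonlinear one when they are not.
\item For rational plants with input delay, this value has a closed form, and
the lower bound holds for the regulated error alone
(Theorem~\ref{thm:explicit}).
\item A linear time-invariant regulator can keep a small-gain margin
independent of $N$. At the rate $N^{-b}$ its optimal worst-case peak gain is
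then of order $\sqrt N$, even for a minimum-phase plant
(Theorem~\ref{thm:robust}).
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:proposed}
proves the general result. Section~\ref{sec:zeros} treats zeros and delays,
Section~\ref{sec:robust} treats plant uncertainty, and
Sections~\ref{sec:examples} and~\ref{sec:conclusions} contain examples and
conclusions.

\section{Problem Formulation}\label{sec:problem}

For a function $F$ on the imaginary axis, $\check F$ denotes its inverse
Fourier transform, or \emph{kernel}, and $Ff=\check F*f$ its action on a signal
$f$. We call $F$ causal if $\check F$ is supported in $[0,\infty)$. Vectors
carry the Euclidean norm and matrices the operator norm. Consider the plant
\begin{equation}\label{eq:plant}
e(t)=(Gu)(t)+d(t)+\nu(t),\qquad t\ge0,
\end{equation}
where $G$ is causal, all signals take values in $\mathbb R^m$, and $u(t)=0$ for
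$t<0$. The signal $d$ is generated by the exosystem, and $\nu$ is an arbitrary
continuous perturbation. A square state-space plant with a Hurwitz state matrix
has this form, with $d$ the steady-state error under zero input and the
remaining decaying terms included in $\nu$.

The frequencies lie in a compact band $\B$, partitioned into cells
$\B_1,\dots,\B_J$. Each cell is symmetric about the origin and is a finite
union of intervals of positive length.

\begin{assum}\label{asm:plant}
The kernel $\check G$ is a real $m\times m$ matrix function with
$\int_0^\infty|\check G(t)|\ee^{\sigma t}dt<\infty$ for some $\sigma>0$, and
$\det G(j\omega)\ne0$ for $\omega\in\B$.
\end{assum}

For a finite multiset $\Lambda\subset\mathbb R$, let $\E_\Lambda$ be the space
of complex solutions on $\mathbb R$ of
$\prod_{\omega\in\Lambda}(\frac{d}{dt}-j\omega)f=0$. A function has
\emph{order at most $n$} if it belongs to some $\E_\Lambda$ with
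$|\Lambda|\le n$. Fix integers $N_1\ge\dots\ge N_J\ge0$, renumbering the cells
if necessary, and let $N=\sum_iN_i$. We call $\Lambda$ \emph{admissible} if it
is symmetric, lies in $\B$, and has at most $N_i$ points in $\B_i$. Points may
be close or repeated, so polynomials are included when $0\in\B$. The
\emph{random exosystem} is obtained by drawing $\lfloor N_i/2\rfloor$
independent uniform points from each $\B_i$ and adjoining their negatives.

The exogenous signal $d$ is any real element of $\E_\Lambda^m$. Its
steady-state input is the unique $u^\star\in\E_\Lambda^m$ with $Gu^\star=-d$ on
$\mathbb R$. We measure the initial state of the exosystem, independently of
coordinates, by
\[
\|d\|_\lambda=\sup_{t\le0}\ee^{\lambda t}|d(t)|.
\]
This norm is finite for polynomials, and it is at most the amplitude of a
bounded signal.

A \emph{regulator} is any causal map from the signal $\zeta=d+\nu$ on
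$[0,\infty)$ to a measurable, locally bounded input $u$. Every well-posed
deterministic error feedback defines such a map, whether it is nonlinear,
time-varying or infinite-dimensional. Conversely, every such map can be
implemented, because a plant copy recovers $\zeta=e-Gu$. A regulator has
\emph{rate $\lambda$ and gain $\gamma$} for $\Lambda$ if
\begin{equation}\label{eq:spec}
\max\big\{|e(t)|,\ |u(t)-u^\star(t)|\big\}
\le\gamma\Big(\ee^{-\lambda t}\|d\|_\lambda+\sup_{[0,t]}|\nu|\Big)
\end{equation}
for all $d$, $\nu$ and $t\ge0$. For $\nu=0$ this is exact regulation with a
bound on the transient. The term $\nu$ rules out controllers that extrapolate
$d$ from an arbitrarily short, perfect record. Taking $d=0$ and $t=0$ shows
that $\gamma\ge1$. Our aim is to find the least $\gamma$ for the worst
admissible $\Lambda$.

Throughout, Assumption~\ref{asm:plant} holds, $b>1$ is fixed, and
\begin{equation}\label{eq:range}
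N\ge N_0,\qquad 0<\lambda\le N^{-b},\qquad \ell:=\log(1/\lambda).
\end{equation}
Unless stated otherwise, $N_0$ and the positive constants $c,C$ depend only on
$G$, the cells and $b$. Define
\[
R(\omega)=\begin{cases}R_i:=1+N_i/\ell,&\omega\in\B_i,\\ 1,&\omega\notin\B.\end{cases}
\]
We write $X\lesssim Y$ if $X\le C(1+\log R_1)^CY$, and $X\approx Y$ if
$X\lesssim Y\lesssim X$. In the proofs, $L=L_0+\log R_1$, where $L_0$ is a
large constant chosen before $N_0$. Thus $X\lesssim Y$ means $X\le L^CY$.

\section{Proposed approach}\label{sec:proposed}

As in \cite{CM,MZ}, we use a plant copy to keep the filter out of the nominal
loop. We merge the regulator and the filter into one stable transfer matrix $W$
and apply
\begin{equation}\label{eq:controller}
u=-W(e-Gu)=-W\zeta.
\end{equation}
To state the result, define
\[
\Phi(s)=\frac1{2\pi}\int\frac{\log R(\omega)}{s-j\omega}\,d\omega,\qquad
V=\ee^{\Phi},\qquad a=\frac1{2\pi}\int\log R(\omega)\,d\omega\le CL.
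\]
In the right half-plane, $\Re\Phi$ is the Poisson integral of $\frac12\log R$.
Hence $1\le|V|\le\sqrt{R_1}$ there, and $|V(j\omega)|=\sqrt{R(\omega)}$ almost
everywhere. Since $R$ is even,
\begin{equation}\label{eq:Phi}
\Phi(s)=a/s+O(a|s|^{-3})\qquad\text{for }|s|\ge C.
\end{equation}
The mixed-sensitivity problem with weight $V$ has the value
\begin{equation}\label{eq:Hinf}
\gamma_\infty=\inf_{W\in H^\infty}\max\big\{\|W\|_\infty,\ \|V(I-GW)\|_\infty\big\}.
\end{equation}
This problem contains no regulation constraint. Letting $s\to+\infty$ shows
that $\gamma_\infty\ge1$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm:plant} and \eqref{eq:range}, the following hold.
\begin{enumerate}
\item[(i)] For every admissible $\Lambda$ there is a stable, strictly proper,
real rational $W$ such that \eqref{eq:controller} has rate $\lambda$ and gain
$\gamma\lesssim\gamma_\infty$.
\item[(ii)] One nonlinear regulator has rate $\lambda$ and gain
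$\gamma\lesssim\gamma_\infty$ for all admissible $\Lambda$ simultaneously.
\item[(iii)] With probability at least $1-1/N$, every regulator that has rate
$\lambda$ and gain $\gamma$ for the random exosystem satisfies
$\gamma\gtrsim\gamma_\infty$.
\end{enumerate}
\end{thm}

The proof compares both sides with a third quantity $\Pi$, the input needed
\emph{before} time zero to cancel a pulse with spectrum $V$ that starts at time
zero. Random modes can imitate this pulse, which gives the lower bound. The
upper bound rests on showing that no admissible signal is harder to anticipate.

\subsection{The input that precedes a pulse}

\begin{lem}\label{lem:cutoff}
Let $U$ be a symmetric subset of a fixed bounded interval, and let
$0<\delta\le1$. There is a smooth even function $\chi$, equal to one within
distance $\delta$ of $U$ and zero beyond distance $3\delta$, with the following
property. If $F$ is analytic and $|F|\le M$ on
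$\{|\Re s|\le\delta/2,\ \dist(\Im s,U)\le4\delta\}$, then the kernel of
$\chi(\omega)F(j\omega)$ is bounded by $CM\ee^{-c\sqrt{\delta|t|}}$.
\end{lem}

\begin{proof}
Convolve the indicator of the $2\delta$-neighborhood of $U$ with the standard
bump $\exp(-1/(1-x^2))$, rescaled to $[-\delta,\delta]$ and to unit mass. The
$n$th derivative of the unscaled bump is at most $C^{n+1}n!^2$. By Cauchy's
estimates and the Leibniz rule, the $n$th derivative of $\chi F$ is at most
$CM(C/\delta)^nn!^2$. Integrate by parts
$n=\lfloor c\sqrt{\delta|t|}\rfloor$ times.
\end{proof}

Apply the lemma with $U=\B$, $F=G^{-1}$ and a small fixed $\delta$, and set
$K=\chi G^{-1}$. Then $\check K$ is real and
$|\check K(t)|\le C\ee^{-c\sqrt{|t|}}$. A kernel with finite moments of all
orders acts on $\E_\Lambda$ through the derivatives of its transform at the
points of $\Lambda$. In particular, $u^\star=-Kd$. Let $y$ be the kernel of
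$KV$, and put
\[
\Pi=1+\sup_{t\le0}|y(t)|.
\]
To work with a bounded pulse, set $P(s)=V(s)-1-a/(s+1)$. By \eqref{eq:Phi},
$P\in H^1$ and
\begin{equation}\label{eq:P}
|P(j\omega)|\le CL^2\,\frac{\sqrt{R(\omega)}}{1+\omega^2}.
\end{equation}
Its kernel $p$ is real and continuous, vanishes for $t\le0$, and satisfies
$|p|\le\ee^L$. Consequently,
\begin{equation}\label{eq:y}
y=Kp+O(L),\qquad |y(t)|\le C\ee^{L-c\sqrt{|t|}}\quad\text{for }t\le0.
\end{equation}

\begin{lem}\label{lem:Pi}
$\Pi\approx\gamma_\infty$.
\end{lem}

\begin{proof}
Let $W$ have cost $\gamma'$ in \eqref{eq:Hinf}. On $\B$ we have
$K-W=G^{-1}(I-GW)$, so $|K-W|\le C\gamma'/\sqrt R$ on the whole imaginary axis.
The kernel of $WP\in H^1$ vanishes for $t\le0$. For such $t$, \eqref{eq:P} gives
$|(Kp)(t)|\le\frac1{2\pi}\int|K-W||P|\,d\omega\le CL^2\gamma'$. Thus
$\Pi\lesssim\gamma_\infty$.

Conversely, let $Y_-$ and $Y_+$ be the transforms of the restrictions of $y$ to
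negative and positive times. By \eqref{eq:y},
$\sup|Y_-|\le\int_{-\infty}^0|y|\le CL^2\Pi$. The function $Y_+=KV-Y_-$ lies in
$H^2$ and is bounded on the axis, so $W=Y_+/V\in H^\infty$. Since
$V(K-W)=Y_-$, we have $\|W\|_\infty\lesssim\Pi$, and $V(I-GW)=GY_-$ on $\B$.
Outside $\B$, $|V|=1$. Hence $\gamma_\infty\lesssim\Pi$.
\end{proof}

\subsection{Extrapolating exosystem trajectories}

Let $\mu_\rho$ be the probability measure $\rho\ee^{\rho t}dt$ on
$(-\infty,0]$.

\begin{lem}\label{lem:base}
If $k\ge1$ is an integer and $f^k$ has order at most $D$, then for all
$\rho>0$ and $t\in\mathbb R$,
\[
|f(t)|\le(2D)^{1/(2k)}\exp\Big(\frac2k\sqrt{D\rho|t|}\Big)\,\|f\|_{L^{2k}(\mu_\rho)}.
\]
\end{lem}

\begin{proof}
It suffices to treat $k=1$. Reverse time, let $f\in\E_\Lambda$ with
$|\Lambda|=D$, and put $E=\int_0^\infty|f|^2\ee^{-\rho t}dt$. For the
corresponding inner product, integration by parts gives
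$|f(0)|^2=\rho\langle f,f\rangle-2\Re\langle f',f\rangle$. Sum this identity
over an orthonormal basis $(f_i)$ of $\E_\Lambda$. The trace of $d/dt$ is
imaginary, so $\sum_i|f_i(0)|^2=D\rho$. The Cauchy--Schwarz inequality and
translation invariance now give
\begin{equation}\label{eq:point}
|f(t)|^2\le D\rho\int_t^\infty|f(\theta)|^2\ee^{-\rho(\theta-t)}d\theta.
\end{equation}

Let $\hat f$ be the rational Laplace transform of $f$, and set
\[
h(s)=\hat f(s)\prod_{\omega\in\Lambda}\frac{s-j\omega}{s-\rho-j\omega}.
\]
The function $h$ is strictly proper with poles on $\Re s=\rho$, so
$\frac1{2\pi}\int|h(x+j\omega)|^2d\omega$ is nondecreasing for $x<\rho$. At
$x=\rho/2$ it equals $E$, because $|h|=|\hat f|$ there. On $\Re s=x\ne0$ we
have $|\hat f|\le\ee^{D\rho/|x|}|h|$. On this line $\hat f$ is, up to sign, the
transform of $f$ restricted to $\{x\theta>0\}$. Plancherel's theorem yields
\begin{equation}\label{eq:plan}
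\int_{x\theta>0}|f(\theta)|^2\ee^{-2x\theta}d\theta\le\ee^{2D\rho/|x|}E,
\qquad 0\ne x\le\rho/2.
\end{equation}

It remains to bound the integral in \eqref{eq:point} by
$2E\exp(4\sqrt{D\rho|t|})$. If $t<0$, the integral is at most
$E+\int_t^0|f|^2$, and we use \eqref{eq:plan} with $x=-\sqrt{D\rho/|t|}$. If
$0\le t\le4D/\rho$, it is at most $\ee^{\rho t}E$, and
$\rho t\le2\sqrt{D\rho t}$. If $t>4D/\rho$, we use \eqref{eq:plan} with
$x=\sqrt{D\rho/t}<\rho/2$.
\end{proof}

Slow rates allow a large $k$. Put $\epsilon_N=8\max\{N^{-1/4},N^{(1-b)/2}\}$.

\begin{lem}\label{lem:power}
For $1\le n\le2N$, let $r=16+n/\ell$, $k=\lceil n/(20r\log r)\rceil$ and
$\rho=8k\lambda$. Every $f$ of order at most $n$ satisfies, for all
$t\in\mathbb R$,
\[
|f(t)|\le4\sqrt{n/k}\;\ee^{\epsilon_N\sqrt{|t|}}\|f\|_{L^{2k}(\mu_\rho)}
\le C\sqrt{r\log r}\;\ee^{\epsilon_N\sqrt{|t|}}\|f\|_{2\lambda}.
\]
\end{lem}

\begin{proof}
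Let $f\in\E_\Lambda$ with $|\Lambda|=n$. The products of $k$ elements of
$\E_\Lambda$ span a space of dimension at most
$D=\binom{n+k-1}{k}\le(2\ee n/k)^k$. This space is invariant under $d/dt$,
whose eigenvalues on it are imaginary. Hence $f^k$ has order at most $D$, and
$(2D)^{1/(2k)}\le4\sqrt{n/k}$.

If $k=1$, then $D\lambda\le2N^{1-b}$. If $k\ge2$, then
$k\le n/(10r\log r)\le\ell/(10\log r)$ and
$2\ee n/k\le40\ee\,r\log r\le r^4$, so
$D\lambda\le\lambda^{0.6}\le N^{-1/2}$. In both cases
$\frac2k\sqrt{D\rho}\le\epsilon_N$, and Lemma~\ref{lem:base} gives the first
inequality. The second follows from $n/k\le20r\log r$ and
$\int\ee^{4k\lambda|t|}d\mu_\rho=2$.
\end{proof}

Applied directly, this bounds $(Kf)(0)$ with a factor of about $\sqrt{R_1}$. To
do better, we subtract a causal part from $K$ and extrapolate only the
remainder, one cell at a time.

\begin{lem}\label{lem:predict}
Let $f\in\E_\Lambda$, where $\Lambda\subset\B$ has at most $2N_i$ points in each
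$\B_i$. Then $|(Kf)(0)|\lesssim\Pi\,\|f\|_\lambda$.
\end{lem}

\begin{proof}
\emph{Step 1: smoothing the weight.} Let $U_i=\B_1\cup\dots\cup\B_i$ and
$\beta_i=\log(R_i/R_{i+1})\ge0$, with $R_{J+1}=1$. Then
$\log R=\sum_i\beta_i\mathbf 1_{U_i}$. Let $\delta=L^{-8}$, let $U_i'$ be the
$L^{-6}$-neighborhood of $U_i$, and define
\[
\tilde\Phi(s)=\sum_i\frac{\beta_i}{2\pi}\int_{U_i'}\frac{d\omega}{s+\delta-j\omega},
\qquad \tilde V=\ee^{\tilde\Phi}.
\]
We have $1\le|\tilde V|\le\sqrt{R_1}$ for $\Re s>-\delta$. Suppose that
$|\Re s|\le\delta/2$ and $\dist(\Im s,U_i)\le7\delta$. The Poisson kernel at
$s+\delta$ then has mass at most $2L^{-2}$ outside $U_i'$, so
\begin{equation}\label{eq:Vsmall}
|1/\tilde V(s)|\le C/\sqrt{R_i}.
\end{equation}

For $t>0$, the kernel of $\Phi$ is
$\frac1{2\pi}\int\log R(\omega)\ee^{j\omega t}d\omega=O(L/t)$, and that of
$\tilde\Phi$ is $\ee^{-\delta t}(\check\Phi(t)+O(L^{-5}))$. The two differ by
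at most $L^{-4}$. Expanding $\exp(\tilde\Phi-\Phi)$, we find that the kernel of
$\tilde V/V-1\in H^2$ is bounded by
\[
\sum_{n\ge1}\frac{L^{-4n}t^{n-1}}{n!\,(n-1)!}\le L^{-4}\ee^{2\sqrt t/L^2}.
\]
This kernel is causal. On negative times, the kernel $\tilde y$ of
$K\tilde V=(KV)(\tilde V/V)$ therefore depends only on the values of $y$ at
negative times. From $|y|\le\Pi$ on those times and \eqref{eq:y} we obtain,
with a smaller $c$,
\begin{equation}\label{eq:ytilde}
|\tilde y(t)|\le C\min\big\{\Pi,\ \ee^{L-c\sqrt{|t|}}\big\},\qquad t\le0.
\end{equation}

\emph{Step 2: splitting $K$.} For $F$ whose kernel is a measure, introduce the
submultiplicative norm
\[
\|F\|_\A=\int\ee^{\sqrt{|t|}/L^5}\,d|\check F|(t).
\]
Split $K\tilde V=\tilde Y_-+\tilde Y_+$ as in Lemma~\ref{lem:Pi}. By
\eqref{eq:ytilde}, $\|\tilde Y_-\|_\A\lesssim\Pi$. For $\Re s>-\delta$ we have
$|1/\tilde V-1|\le\min\{2,|\tilde\Phi|\}\le CL/|s+1|$. By the Paley--Wiener
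theorem, the kernel of $1/\tilde V-1$ has norm at most $CL$ in
$L^2([0,\infty),\ee^{2\delta t}dt)$, and so $\|1/\tilde V\|_\A\lesssim1$.
Therefore
\begin{equation}\label{eq:split}
K=W_0+\tilde Y_-/\tilde V,\qquad W_0=\tilde Y_+/\tilde V\text{ is causal},
\qquad\|W_0\|_\A\lesssim\Pi.
\end{equation}
Let $\chi_i$ and $\chi_i'$ be the cutoffs of Lemma~\ref{lem:cutoff} for $U_i$
and for its $3\delta$-neighborhood, and let $\chi_0=0$. Since
$\sqrt\delta=L^{-4}$, that lemma and \eqref{eq:Vsmall} give
\begin{equation}\label{eq:chi}
\|\chi_i\|_\A\lesssim1,\qquad\|\chi_i'/\tilde V\|_\A\lesssim1/\sqrt{R_i}.
\end{equation}

\emph{Step 3: localizing $f$.} Normalize $\|f\|_\lambda=1$ and put $T=L^{14}$.
Since $L\le C\log N$, we may assume that $\lambda T\le1$ and
$\epsilon_N\le L^{-7}$. Lemma~\ref{lem:power} gives
$|f(t)|\le\exp(L+\sqrt{|t|}/L^7)$ for all $t$. We claim that
\begin{equation}\label{eq:past}
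|(Ff)(t)|\le\ee^{1+2\lambda|t|}\|F\|_\A
\quad\text{if $t\le-T$, or if $t=0$ and $F$ is causal.}
\end{equation}
Indeed, let $\theta$ be in the support of $\check F$. If
$|\theta|\le\max\{T,|t|\}$, then $-2|t|-T\le t-\theta\le0$, so
$|f(t-\theta)|\le\ee^{1+2\lambda|t|}$. Otherwise,
$|f(t-\theta)|\le\exp(L+2\sqrt{|\theta|}/L^7)\le\exp(\sqrt{|\theta|}/L^5)$.

Let $f_i$ be the result of applying the filter $\chi_i-\chi_{i-1}$ to $f$. Then
$f=\sum_if_i$, and the filter $\chi_i'$ leaves $f_i$ unchanged. Since
$\chi_i-\chi_{i-1}$ vanishes near $U_{i-1}$, the order of $f_i$ is at most
$2(N_i+\dots+N_J)\le2JN_i$. By \eqref{eq:chi} and \eqref{eq:past},
$\|f_i(\cdot-T)\|_{2\lambda}\lesssim1$. A second application of
Lemma~\ref{lem:power} gives
\[
|f_i(t)|\lesssim\sqrt{R_i}\;\ee^{\sqrt{|t|}/L^5},\qquad t\in\mathbb R.
\]
Combining this with \eqref{eq:split}--\eqref{eq:past}, we conclude that
\[
|(Kf)(0)|\lesssim\|W_0\|_\A+\sum_i\|\tilde Y_-\|_\A\,\|\chi_i'/\tilde V\|_\A\sqrt{R_i}
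\lesssim\Pi.\qedhere
\]
\end{proof}

\subsection{Imitating a pulse with random modes}

Let $\omega_{il}$, $1\le l\le n_i:=\lfloor N_i/2\rfloor$, be the points drawn
from $\B_i$, and put $H=\lambda^{-2}$. For a scalar $F$ with real kernel, the
Monte Carlo approximation of $\check F$,
\[
f_F(t)=\sum_{i:\,N_i\ge\ell}\frac{|\B_i|}{2\pi n_i}\sum_{l=1}^{n_i}
\Re\big(F(j\omega_{il})\ee^{j\omega_{il}t}\big),
\]
is a trajectory of the random exosystem.

\begin{lem}\label{lem:sample}
Suppose that $|F(j\omega)|\le M\sqrt{R(\omega)}/(1+\omega^2)$. Then $|f_F|$ and
$|\check F|$ are at most $CM\sqrt N$ on $\mathbb R$. On any given interval of
length $2H$, $|f_F-\check F|\le CM$ with probability at least $1-C/N^2$.
\end{lem}

\begin{proof}
The first assertion follows from $R\le1+N$. Outside the cells with
$N_i\ge\ell$ we have $R\le2$, so those frequencies contribute at most $CM$ to
$\check F$. For a cell with $N_i\ge\ell$, the corresponding term of $f_F(t)$ is
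an average of $n_i$ independent variables bounded by
$CM\sqrt{R_i}\le CM\sqrt{n_i/\ell}$. Its mean is the contribution of $\B_i$ to
$\check F(t)$. By Hoeffding's inequality, the deviation exceeds a suitable $CM$
with probability at most $2\ee^{-5\ell}=2\lambda^5$. Take a union bound over
the cells and a grid of mesh $1/N$, which has at most $3\lambda^{-3}$ points.
Each term and its mean have Lipschitz constant at most $CM\sqrt N$, so the
bound extends to the whole interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:Pi} we may replace $\gamma_\infty$ by $\Pi$. Extend $\zeta$
by zero to negative times, and write
$[x]_t=\sup_{\theta\le t}\ee^{-\lambda(t-\theta)}|x(\theta)|$. For (i) and (ii)
it suffices to arrange that
\begin{equation}\label{eq:suff}
|u(t)-u^\star(t)|\le\Gamma\,[\zeta-d]_t\qquad\text{for all }t\in\mathbb R,
\end{equation}
with $\Gamma\lesssim\Pi$. Indeed, for $t\ge0$ the quantity $[\zeta-d]_t$ is at
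most the parenthesis in \eqref{eq:spec}, and $e=\nu+G(u-u^\star)$. Since
$\lambda\le\sigma$, \eqref{eq:suff} implies \eqref{eq:spec} with
$\gamma\le C(1+\Gamma)$.

(i) Let $X$ be the space of real elements of $\E_\Lambda$, normed by
$\|\cdot\|_\lambda$. Consider the functionals
$f\mapsto\int_0^\infty w(t)f(-t)dt$ on $X$, where $w$ is $\ee^{-t}$ times a real
polynomial and $\int_0^\infty|w|\ee^{\lambda t}dt\le1$. Polynomial multiples of
$\ee^{-t}$ are dense in $L^1([0,\infty),\ee^{\lambda t}dt)$, because the Laplace
transform of any annihilating function has all derivatives zero at $s=1$. These
functionals therefore form a convex set with support function
$\|\cdot\|_\lambda$. Its closure is the unit ball of $X^*$, and since $X$ is
finite-dimensional, it contains the open unit ball.

Apply this and Lemma~\ref{lem:predict} to each entry of $K$. We obtain a
rational $W$ with $\Gamma:=\int_0^\infty|\check W|\ee^{\lambda t}dt\lesssim\Pi$
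and $(Wd)(0)=(Kd)(0)$ for all $d\in\E_\Lambda^m$. By translation invariance,
$Wd=Kd=-u^\star$ at all times. Hence $u-u^\star=-W(\zeta-d)$, which gives
\eqref{eq:suff}.

(ii) Take a sequence of admissible exogenous signals that starts with zero and
is dense, for the seminorms $[\cdot]_t$, in the set of all of them. Such a
sequence exists because the continuous functions that are
$o(\ee^{-\lambda t})$ at $-\infty$ form a separable metrizable space under
these seminorms. At time $t$, let $d_t$ be the first member of the sequence for
which $[\zeta-d_t]_t$ is at most twice its infimum, and apply
\[
u(t)=-(Kd_t)(t).
\]
This is well defined even when the infimum is zero. In that case, for $t\ge0$,
a minimizing sequence tends to zero in $\|\cdot\|_\lambda$, hence on $[0,t]$ by
Lemma~\ref{lem:power}. So $\zeta=0$ on $[0,t]$, and $d_t=0$ qualifies. The
selection is causal and measurable in $t$, and $d_t=0$ for $t<0$. The
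difference $d_t-d$ has at most $2N_i$ modes in $\B_i$, and
$[d_t-d]_t\le3[\zeta-d]_t$. Lemma~\ref{lem:predict}, translated to time $t$,
gives \eqref{eq:suff}.

(iii) Choose $t_0\le0$ and a real unit vector $v$ with $|y(t_0)v|=\Pi-1$. Apply
Lemma~\ref{lem:sample} to $P$ and to the entries of $KP$, and note that
$Kf_P=f_{KP}$ entrywise. By \eqref{eq:P} and \eqref{eq:y}, with probability at
least $1-1/N$,
\[
|f_P|\le CL^2\ \text{ on }[t_0-H,t_0],\qquad|(Kf_P)(t_0)-y(t_0)|\le CL^2.
\]
Take $d(t)=vf_P(t_0-H+t)$ and $\nu=-d$. The regulator receives $\zeta=0$, just
as it does for $d=\nu=0$, so \eqref{eq:spec} forces $u=0$. At $t=H$,
\eqref{eq:spec} now gives
\[
\Pi-CL^2\le|u^\star(H)|\le C\gamma L^2\big(\ee^{-1/\lambda}\sqrt N+1\big)\le C\gamma L^2.
\]
Since $\gamma\ge1$, it follows that $\Pi\lesssim\gamma$.
\end{proof}

\begin{rem}
Parts (i) and (ii) are existence results. We do not bound the order of $W$, or
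the memory and computation that the regulator in (ii) requires.
\end{rem}

\section{Zeros and delays}\label{sec:zeros}

Suppose now that $G(s)=\ee^{-s\tau}G_0(s)$, with $\tau\ge0$ and $G_0$ rational.
Let $Z$ be the set, possibly empty, of zeros of $\det G_0$ in the open right
half-plane, and define
\begin{equation}\label{eq:Psi}
\log\Psi=\max\Bigg\{\max_{z\in Z}\frac1{2\pi}\int\frac{\Re z}{|z-j\omega|^2}\log R(\omega)\,d\omega,
\ \ \sqrt{\frac{2\tau}{\pi}\int\log R(\omega)\,d\omega}\Bigg\}.
\end{equation}
Equivalently, $\Psi$ is the largest of the numbers $|V(z)|$, $z\in Z$, and
$\ee^{2\sqrt{a\tau}}$. The proof of Theorem~\ref{thm:main}(iii) exhibited a
large deviation $u-u^\star$. For these plants the error itself must be large.

\begin{thm}\label{thm:explicit}
Let $G=\ee^{-s\tau}G_0$ satisfy Assumption~\ref{asm:plant}, and let
\eqref{eq:range} hold.
\begin{enumerate}
\item[(i)] $\gamma_\infty\approx\Psi$.
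\item[(ii)] With probability at least $1-1/N$, the random exosystem has the
following property. If a regulator maps zero to zero and bounded signals to
bounded inputs, and satisfies \eqref{eq:spec} for $|e(t)|$ alone, then
$\gamma\gtrsim\Psi$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that $\Pi\lesssim\Psi$. Let $\B'$ be a fixed neighborhood of $\B$,
consisting of finitely many closed intervals, on which $K=G^{-1}$. Since
$|V|=1$ outside $\B$,
\[
y(t)=\frac1{2\pi j}\int_{j\B'}G(s)^{-1}V(s)\ee^{st}ds+O(1).
\]
Let $r=r_0+\sqrt{a/\tau}$ if $\tau>0$ and $r=r_0+L$ if $\tau=0$, where $r_0$ is
a large constant. From the half-disc $\{\Re s>0,\ |s|<r\}$ remove the discs of
radius $1/L$ about the zeros of $\det G_0$ in the closed right half-plane. The
integrand is bounded and analytic in this region, so Cauchy's theorem moves the
integral from $j\B'$ to the rest of the boundary. There $|G_0^{-1}|\le L^C$,
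the total length is at most $CL$, and $|\ee^{st}|\le1$ for $t\le0$. It remains
to bound $|\ee^{s\tau}V(s)|$. It equals one on the imaginary axis. On the
circle about a zero $z$ it is at most $C|V(z)|$, because $|\Phi'|\le CL$
nearby, and $|V(z)|=1$ if $z$ is imaginary. On the large arc it is at most
$C\ee^{2\sqrt{a\tau}}$, by \eqref{eq:Phi}. Hence
$\gamma_\infty\approx\Pi\lesssim\Psi$.

For the lower bounds we may assume that $\Psi$, and hence $a$, exceeds a large
constant, since $\gamma,\gamma_\infty\ge1$. Let $P_1=V/(s+1)^2$, with kernel
$p_1$. We claim that there is a real unit vector $v$ such that every signal
$x=vp_1+Gu$, with $u$ bounded and zero for $t<0$, satisfies
\begin{equation}\label{eq:forced}
|x(\tau)|+\sum_{z\in Z}|\hat x(z)|\gtrsim\Psi,
\end{equation}
where $\hat x$ is the Laplace transform. Suppose first that $\Psi=|V(z)|$ with
$z\in Z$. Take a unit vector $\xi$ with $\xi^*G(z)=0$, and choose $v$ with
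$|\xi^*v|\ge m^{-1/2}$. Then $\xi^*\hat x(z)=\xi^*v\,V(z)/(z+1)^2$, which gives
\eqref{eq:forced}. Otherwise $\tau>0$ and $\Psi=\ee^{2\sqrt{a\tau}}$. The delay
gives $x(\tau)=vp_1(\tau)$. The function $P_1$ is analytic outside a fixed disc
and is $O(|s|^{-2})$, so its inversion integral can be taken over
$|s|=r:=\sqrt{a/\tau}$. By \eqref{eq:Phi} and Laplace's method,
\[
p_1(\tau)=\frac1{2\pi r}\int_{-\pi}^{\pi}\ee^{2\sqrt{a\tau}\cos\vartheta}
\big(\ee^{-j\vartheta}+O(1/r)\big)d\vartheta\ge c\,a^{-3/4}\ee^{2\sqrt{a\tau}}.
\]
This proves the claim.

If $W$ has cost $\gamma'$ in \eqref{eq:Hinf}, take $u=-W(vp_1)$. Then
$|\hat x(j\omega)|\le\gamma'/(1+\omega^2)$, so $\sup|x|\le\gamma'$. Now
\eqref{eq:forced} completes the proof of (i).

For (ii), apply Lemma~\ref{lem:sample} to $P_1$ on $[-H,H]$, and take
\[
d=vf_{P_1}(\cdot-H),\qquad\zeta=vp_1(\cdot-H),\qquad\nu=\zeta-d.
\]
Then $|\nu|\le C$ on $[0,2H]$ and $|\nu|\le C\sqrt N$ at all times. Since
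$\zeta=0$ on $[0,H]$, also $u=0$ there, and \eqref{eq:forced} applies to
$x=e(H+\cdot)$. The error bound gives $|x|\le C\gamma$ on $[0,H]$ and
$|x|\le C\gamma\sqrt N$ afterwards. As $H\ge N^2$, the left-hand side of
\eqref{eq:forced} is at most $C\gamma$.
\end{proof}

\section{Partially unknown systems}\label{sec:robust}

Let the true plant be $G+\Delta$, where $\check\Delta$ is causal and satisfies
the decay condition in Assumption~\ref{asm:plant}, and let the copy in
\eqref{eq:controller} use $G$. Then $e=(I-GW)(I+\Delta W)^{-1}\zeta$. Suppose
that $Wd=Kd$ on $\E_\Lambda^m$ and that, in analogy with
\cite[Theorem~1]{CM},
\begin{equation}\label{eq:sg}
\|\Delta\|_\infty\|W\|_\infty<1.
\end{equation}
By Wiener's lemma on a slightly larger half-plane, the kernel of
$(I+\Delta W)^{-1}$ is causal and has a finite exponential moment. This
operator maps $\E_\Lambda^m$ into itself, and $I-GW$ annihilates
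$\E_\Lambda^m$. Hence the loop is stable, and $e\to0$ when $\nu=0$. A margin
independent of $N$ in \eqref{eq:sg} amounts to a fixed bound on
$\|W\|_\infty$. The next result shows that such a bound can be met, and finds
its price.

\begin{thm}\label{thm:robust}
Under Assumption~\ref{asm:plant} and \eqref{eq:range}, the following hold.
\begin{enumerate}
\item[(i)] There is a constant $M_0$ such that, for every admissible $\Lambda$,
some stable real rational $W$ with $\|W\|_\infty\le M_0$ has rate $\lambda$ and
gain
\[
\gamma\le C\min\big\{\sqrt{R_1\log(2R_1)},\ \sqrt N\big\}.
\]
\item[(ii)] Fix $M>0$, and let $c$ and $N_0$ depend also on $M$. With
probability at least $1-1/N$, every regulator \eqref{eq:controller} with
$\|W\|_\infty\le M$ that has rate $\lambda$ and gain $\gamma$ for the random
exosystem satisfies $\gamma\ge c\sqrt{R_1}$. If $\lambda=N^{-b}$, there is an
admissible $\Lambda$ for which every such regulator has $\gamma\ge c\sqrt N$.
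\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $k$ and $\rho$ from Lemma~\ref{lem:power} with $n=2N$. Write
$\|\cdot\|$ for the norm of $L^{2k}(\mu_\rho)$, and put $\kappa=\sqrt{N/k}$,
which is at most a constant times the stated minimum. Let $\mathcal J(f)$ be
one entry of $(Kf)(0)$. By Lemma~\ref{lem:power} and the decay of $\check K$,
$|\mathcal J(f)|\le C\kappa\|f\|$ for every $f$ of order at most $2N$. Also
$|\mathcal J(\ee^{j\omega t})|\le C$ for every real $\omega$. On
$L^{2k}(\mu_\rho)$ define the seminorm
\[
\mathcal N(f)=\inf\Big\{\kappa\|f-h\|+\sum_l|c_l|\ :\
h=\sum_lc_l\ee^{j\omega_lt}\text{ a finite sum},\ \omega_l\in\mathbb R\Big\}.
\]

We show that $|\mathcal J|\le C\mathcal N$ on $\E_\Lambda$, using Maurey's
sampling argument \cite{Pis}. Given $h$, let $S=\sum_l|c_l|$. Let $\tilde h$ be
the average of $N$ independent terms, each equal to
$S(c_l/|c_l|)\ee^{j\omega_lt}$ with probability $|c_l|/S$. By Hoeffding's
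inequality, $\mathbb E|h(t)-\tilde h(t)|^{2k}\le(CS/\kappa)^{2k}$ for each $t$.
Integrating over $\mu_\rho$, we find a realization with
$\|h-\tilde h\|\le CS/\kappa$. For $f\in\E_\Lambda$, the function $f-\tilde h$
has order at most $2N$, so
\[
|\mathcal J(f)|\le C\kappa\|f-\tilde h\|+CS\le C\big(\kappa\|f-h\|+S\big).
\]

By the Hahn--Banach theorem, $\mathcal J|_{\E_\Lambda}$ extends to a functional
on $L^{2k}(\mu_\rho)$ bounded by $C\mathcal N\le C\kappa\|\cdot\|$. The
extension has the form $f\mapsto\int_0^\infty w(t)f(-t)dt$. Testing it on
functions of modulus $\ee^{\lambda|t|}$ gives
$\int_0^\infty|w|\ee^{\lambda t}dt\le C\kappa$. Testing it on
$\ee^{j\omega t}$ shows that the Fourier transform of $w$ is bounded by $C$.
Since $\E_\Lambda$ has a real basis on which $\mathcal J$ is real, we may
replace $w$ by its real part. We may then approximate $w$ in
$L^1(\ee^{\lambda t}dt)$ by $\ee^{-t}$ times a polynomial without changing its
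action on $\E_\Lambda$, because a dense subspace meets every closed affine
subspace of finite codimension densely. Doing this for each entry yields $W$,
and \eqref{eq:suff} holds with $\Gamma\le C\kappa$.

(ii) Fix a real unit vector $v$ and a nonzero, smooth, real, even function
$P_0$ of $\omega$ supported in $\B_1$. Its kernel $p_0$ is a Schwartz function.
Let $x_W=(I-GW)(vp_0)$, which is the restriction of an entire function. We
claim that
\begin{equation}\label{eq:compact}
\|x_W\|_{L^2[0,1]}\ge c\qquad\text{whenever }\|W\|_\infty\le M.
\end{equation}
The ball of $H^\infty$ is weak-$*$ sequentially compact, and $x_W(t)$ is
uniformly bounded and weak-$*$ continuous in $W$. So the infimum is attained.
If it were zero, $x_W$ would vanish identically, and $(I-GW)v$ would vanish on
a set of positive measure of the imaginary axis. It would then vanish in the
whole right half-plane, although it tends to $v$ as $s\to+\infty$. This proves
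\eqref{eq:compact}.

Suppose that a real $f\in\E_\Lambda$ satisfies, for some $\varepsilon\ge1/N$,
\begin{equation}\label{eq:approx}
\sup_{\mathbb R}|f|\le C\sqrt N,\qquad|f-p_0|\le C\varepsilon\ \text{ on }[-H,H].
\end{equation}
Take $d=vf(\cdot-H)$ and $\zeta=vp_0(\cdot-H)$ for $t\ge0$. By
\eqref{eq:spec}, $|e|\le C\gamma\varepsilon$ on $[H,H+1]$. On the other hand,
$e(H+\cdot)$ differs from $x_W$ in $L^2$ by at most
$(1+M\|G\|_\infty)\|p_0\|_{L^2(-\infty,-H)}$, which tends to zero as $N$ grows.
Thus \eqref{eq:compact} gives $\gamma\ge c/\varepsilon$.
Lemma~\ref{lem:sample}, applied to $P_0$, provides \eqref{eq:approx} with
$\varepsilon=R_1^{-1/2}$. This proves the first assertion.

For the second we use \cite[Lemma~1]{And}, which rests on a character sum
estimate of Katz. It states that for every prime power $q$ and integer $n\ge2$
there are unimodular $z_1,\dots,z_q$ with
$|\sum_lz_l^i|\le(n-1)\sqrt q$ for $1\le i\le q^n-2$. Let $q$ be the power of
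two in $(N_1/4,N_1/2]$, and let $n=\lceil2b\rceil+1$. Since $N_1\ge N/J$, we
have $q^n/H\to\infty$. Fix $\theta>0$ with
$\B\subset(-\pi/\theta,\pi/\theta)$, and set
\[
f(t)=\sum_{i\in\mathbb Z}\Big(\frac1q\Re\sum_{l=1}^qz_l^i\Big)p_0(t-i\theta).
\]
By Poisson summation, each $z_l$ contributes at most one real sinusoid, with
frequency in the support of $P_0$. So $f$ is generated by an admissible
$\Lambda$. The coefficient of $p_0(t-i\theta)$ is one for $i=0$, at most
$C/\sqrt N$ in modulus for $0<|i|\le q^n-2$, and always at most one in modulus.
The rapid decay of $p_0$ gives \eqref{eq:approx} with $\varepsilon=N^{-1/2}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Scalar plants}

Take the single cell $\B=[-1,1]$ and $\lambda=N^{-b}$, so that $R_1$ has order
$N/\log N$. Table~\ref{tab:ex} evaluates \eqref{eq:Psi} and
Theorem~\ref{thm:robust} for three plants, the first of which is the scalar
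example of \cite{CM}. No entry depends on $b$. For instance, with a zero at
$z=1$, the optimal gain is $N^{1/4}$ up to logarithmic factors, whether the
rate is $N^{-2}$ or $N^{-100}$.

\begin{table}[htbp]
\centering
\caption{Optimal gain for the worst exosystem with $N$ modes in $[-1,1]$ at
rate $N^{-b}$. In the last column $M\ge M_0$ is fixed.}
\label{tab:ex}
\medskip
\begin{tabular}{lcc}
\toprule
Plant & All regulators & Filters with $\|W\|_\infty\le M$\\
 & (up to powers of $\log N$) & (up to constants)\\
\midrule
$1/(s+1)$ & $1$ & $\sqrt N$\\
$\ee^{-s\tau}/(s+1)$ & $\exp\sqrt{(4\tau/\pi)\log N}$ & $\sqrt N$\\
$(z-s)/(s+1)^2$, $z>0$ & $N^{\arctan(1/z)/\pi}$ & $\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Polynomial exosystems}

The lower bounds concern generic frequencies, and particular exosystems can be
much cheaper. Let $0\in\B$ and let $f$ be a polynomial of degree less than $N$.
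Then $f^k$ has order at most $kN$. Lemma~\ref{lem:base}, with
$k=\lceil\log N\rceil$ and $\rho=4k\lambda$, gives
$|f(t)|\le C\ee^{4\sqrt{N\lambda|t|}}\|f\|_\lambda$. Hence
$|(Kf)(0)|\le C\|f\|_\lambda$ for $\lambda\le c/N$, and the construction in
Theorem~\ref{thm:main}(i) yields a gain independent of $N$. At polynomial
rates, a suitable filter thus removes the growth of peaking for the signal
class of \cite{CM}. For generic multi-tone signals no regulator does so once
the plant has a delay or a right half-plane zero.

\section{Conclusions}\label{sec:conclusions}

For square stable plants, large $N$ and rates $\lambda\le N^{-b}$, the
worst-case peaking caused by an internal model is that of a broadband
sensitivity specification with weight $\sqrt{R(\omega)}$, up to powers of
$\log R_1$. Zeros and delays therefore limit exact regulation through the
integrals in \eqref{eq:Psi}. To this accuracy, a plant copy with a linear
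filter is optimal among all causal regulators, and knowledge of the frequencies
does not improve the worst case.

We have not determined the logarithmic factors, which for minimum-phase
rational plants account for all the growth that Theorem~\ref{thm:main} allows.
Non-square plants, bands that widen with $N$, and efficient implementations of
the regulator for unknown frequencies are also left open.

\begin{thebibliography}{99}
\small
\bibitem{FW} B.~A. Francis and W.~M. Wonham, ``The internal model principle for
linear multivariable regulators,'' \emph{Appl. Math. Optim.}, vol.~2, 1975.

\bibitem{Dav} E.~J. Davison, ``The robust control of a servomechanism problem
for linear time-invariant multivariable systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~21, 1976.

\bibitem{CM} V.~Cichella and L.~Marconi, ``Robust decoupled input filtering for
internal model principle-based output regulation of polynomial exogenous
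signals,'' arXiv:2611.14715, 2026.

\bibitem{HC} N.~Hovakimyan and C.~Cao, \emph{$\mathcal L_1$ Adaptive Control
Theory}. SIAM, 2010.

\bibitem{MZ} M.~Morari and E.~Zafiriou, \emph{Robust Process Control}. Prentice
Hall, 1989.

\bibitem{SK} H.~J. Sussmann and P.~V. Kokotovi\'c, ``The peaking phenomenon and
the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~36, 1991.

\bibitem{DP} M.~A. Dahleh and J.~B. Pearson, ``$L^1$-optimal compensators for
continuous-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.

\bibitem{SSS} A.~Saberi, A.~A. Stoorvogel, and P.~Sannuti, \emph{Control of
Linear Systems with Regulation and Input Constraints}. Springer, 2000.

\bibitem{FZ} B.~A. Francis and G.~Zames, ``On $H^\infty$-optimal sensitivity
theory for SISO feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29,
1984.

\bibitem{FL} J.~S. Freudenberg and D.~P. Looze, ``Right half plane poles and
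zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~30, 1985.

\bibitem{ER} P.~Erd\H os and A.~R\'enyi, ``A probabilistic approach to problems
of Diophantine approximation,'' \emph{Illinois J. Math.}, vol.~1, 1957.

\bibitem{And} J.~Andersson, ``On some power sum problems of Montgomery and
Tur\'an,'' arXiv:0706.4131, 2007.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal
recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.

\bibitem{GMP} E.~Gluskin, M.~Meyer, and A.~Pajor, ``Zeros of analytic functions
and norms of inverse matrices,'' \emph{Israel J. Math.}, vol.~87, 1994.

\bibitem{Mon} H.~L. Montgomery, \emph{Ten Lectures on the Interface between
Analytic Number Theory and Harmonic Analysis}. AMS, 1994.

\bibitem{Alon} N.~Alon, ``Perturbed identity matrices have high rank: Proof and
applications,'' \emph{Combin. Probab. Comput.}, vol.~18, 2009.

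\bibitem{CKPS} X.~Chen, D.~M. Kane, E.~Price, and Z.~Song, ``Fourier-sparse
interpolation without a frequency gap,'' arXiv:1609.01361, 2016.

\bibitem{Zha} R.~Zhang, ``Optimal extrapolation bounds for sparse Fourier
sums,'' arXiv:2607.10501, 2026.

\bibitem{Ost} D.~M. Ostrovskii, ``Near-optimal and tractable estimation under
shift-invariance,'' arXiv:2411.03383, 2024.

\bibitem{Pis} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de
B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
1980--1981.
\end{thebibliography}

\end{document}
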